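# Recovering Pickup Sticks from One Persistence Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pickup Sticks Simulator (STIX) of Berry, Chen, Cisewski-Kehe and Fasy models a fibrin network by random segments of random thickness. In their simulations, summaries of persistence diagrams detect a change in thickness although no thickness is measured. We ask how much a diagram knows about the thicknesses. For $n$ sticks of thickness of order $1/n$, filtered by thickening, the mean diagram depends to leading order only on the mean thickness. In contrast, the unlabeled death times of a single degree-one diagram determine the thickness and the axis of all but $O_P(1)$ of the sticks, up to one isometry of the plane. This bound is optimal. The reconstruction takes polynomial time and needs only $O(\log n)$ digits of each point of the diagram. One diagram therefore supports the same asymptotic inference about the thickness distribution as measuring every stick.

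## 1 Introduction

A persistence diagram records when the holes of a data set appear and disappear. It does not record where they are or what bounds them. When a test based on diagrams finds a difference between two populations, it is therefore hard to say which geometric quantities the test could have seen. We study this issue for fiber networks.

**Example: Fibrin Networks and Pickup Sticks.** Pretorius et al. (2009) compared the fibrin of several species by measuring individual fibers and sorting them into three thickness classes. Berry et al. (2020) compared two of these images through functional summaries of persistence diagrams. To evaluate their tests they introduced STIX, which draws segments with uniform endpoints and $\chi^2$ thicknesses. A similar simulator appears in Burnett et al. (2026).

The tests of Berry et al. detect small changes in the degrees of freedom, but each such change also moves the mean thickness. Can a diagram distinguish a mixture of thin and thick fibers from intermediate fibers with the same mean? Could it replace the individual measurements altogether?

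**Main Contributions.** We answer both questions for the filtration that thickens the sticks. The leading term of the mean diagram cannot distinguish the two populations (Proposition 1). A single diagram, however, determines the thickness and the axis of all but a bounded number of sticks, and even the image cannot determine all of them (Propositions 2 and 3). The reconstruction tolerates polynomially small errors in the diagram (Proposition 4), and it gives confidence bands and consistent two-sample tests from one diagram per population. All proofs are in Appendix A.

## 2 Persistence Diagrams of Pickup Sticks

### 2.1 The Model

Let $A_i,B_i$ be uniform on $Q=[0,1]^2$, and let $W_i$ be copies of a positive random variable $W$, all independent, for $i=1,\dots,n$. We assume that $W$ has a density and that $\mathbb EW^2<\infty$. This covers the $\chi^2$ laws of STIX. Put $w_i=W_i/(2n)$ and
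$$
\varphi_i(x)=\operatorname{dist}(x,[A_i,B_i])-w_i,\qquad f=\min_i\varphi_i .
$$

The *stick* $S_i=\{\varphi_i\le0\}$ has thickness $W_i/n$. With this scaling the covered fraction of $Q$ stays away from 0 and 1. The boundary of a stick has four *pieces*: two straight *sides* and two semicircular *caps*. Its *axis* is the line $A_iB_i$. Its *strip* is the region between the lines containing its sides, so a strip specifies both an axis and a thickness.

Let $\mathsf D$ be the degree-one persistence diagram of the sets $\{f\le r\}$, $r\ge0$. The set at level $r$ is the same picture with every thickness increased by $2r$.

### 2.2 Death Times

A *pocket* is an open disc, with center $x$ and radius $r>0$, that is externally tangent to three sticks whose normals $\nu_i=\nabla\varphi_i(x)$ are distinct and satisfy
$$
\sum\beta_i\nu_i=0,\qquad\sum\beta_i=1,\qquad\beta_i>0. \tag{1}
$$
We call the $\beta_i$ the *weights*. The center is the unique minimizer of the maximum of the three convex functions $\varphi_i$, so three sticks have at most one pocket. A pocket is *empty* if it meets no stick.

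Almost surely, the death times of $\mathsf D$ are exactly the radii of the empty pockets (Lemma 1). The diagram does not say which sticks or pieces a pocket touches.

### 2.3 Review: Reconstruction from Persistence Diagrams

Shapes can be recovered from the diagrams of height functions in many directions (Turner et al. 2014), and Belton et al. (2020) do this for plane graphs. A single diagram can lose much more: Smith and Kurlin (2024) construct generic families of point clouds with the same degree-one persistence.

The closest positive results are those of Beers et al. (2024) for generic point clouds. They show that the Vietoris–Rips barcodes determine the cloud if an associated graph is globally rigid. For the Čech filtration, which is the analogue of ours, they characterize local identifiability. Our result is global and needs no rigidity hypothesis. It also allows the objects to have unknown sizes and to hide one another.

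Reconstruction of generic points from unlabeled distances is studied by Boutin and Kemper (2004) and Gortler et al. (2019). We borrow their use of genericity. We also borrow the plan of certifying a small configuration and then extending it from unlabeled trilateration (Gkioulekas et al. 2020).

In the other direction, Miles (1964) showed that giving Poisson lines independent random thicknesses does not change the distribution of the uncovered polygons. Proposition 1 is a version of his observation for STIX.

## 3 Grids of Triangles

We now describe the configurations that can be recognized from their radii alone.

A *line* is a pair $(\nu,p)$ with $|\nu|=1$, and the signed distance to it is $\nu\cdot x-p$. It is *true* if it contains a side of a stick and $\nu$ is the outward normal there.

A *wedge* is a pair of nonparallel lines, and it is true if both lines are. The point at signed distance $r$ from both has the form $v+ru$ with $|u|>1$. The two lines are the only solutions of $\nu\cdot u=1$, $p=\nu\cdot v$, so we identify the wedge with $(u,v)$.

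Three lines form a *triangle* if their normals are distinct and satisfy (1), and some point $x$ has the same signed distance $r>0$ from all three. We call $x$ the center and $r$ the radius. For a wedge $(u,v)$ and a third line $(\nu,p)$ of weight $\beta$,
$$
\beta=\frac1{1-\nu\cdot u},\qquad r=\beta(\nu\cdot v-p),\qquad x=v+ru. \tag{2}
$$

A *grid* consists of wedges $(u_a,v_a)$, indexing its rows, and lines $(\nu_k,p_k)$, indexing its columns. No two of the lines involved may be parallel, and wedge $a$ must form a triangle of radius $r_{ak}$ with line $k$. We also require:

1. The $r_{ak}$ are distinct death times of $\mathsf D$.
2. On each line $k$, the incircles from different rows have different contact points.
3. In each row, any set of at most four of the vectors $(\nu_k,r_{ak}\nu_k)\in\mathbb R^4$ is linearly independent. So is any set of at most six of the vectors $(\nu_k,r_{ak}\nu_k,r_{ak}^2\nu_k)\in\mathbb R^6$.

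Let $M=90$, and let $L$ be the large absolute constant fixed in the proof of Proposition 2. A *seed* is an $L\times M$ grid whose radii in the first four columns are algebraically independent over $\mathbb Q$. Being a grid or a seed depends on the sticks only through $\mathsf D$, and both properties are invariant under isometries.

## 4 Methodology

### 4.1 Population Quantities

We first determine what averaging retains.

**Proposition 1 (Mean Diagram).** *There are functions $\tau,\zeta$, positive in the interior of $Q$ and not depending on the law of $W$, such that for every continuous $h$ with compact support,*
$$
\frac1{n^2}\,\mathbb E\sum_{(b,d)\in\mathsf D}h(nb,nd)\longrightarrow\int_Q\int_0^\infty h(0,s)\,\zeta(x)\,e^{-\tau(x)(2s+\mathbb EW)}\,ds\,dx .
$$

For example, the mean of an unnormalized persistence intensity, with a compactly supported kernel and a bandwidth of order $1/n$, sees only $\mathbb EW$ to leading order.

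### 4.2 Reconstruction

Define a set of strips $\mathsf R(\mathsf D)$ as follows.

1. **Seeds.** For each $L\times M$ array of death times that is the array of radii of a seed, choose one such seed with its first center at the origin. Use a fixed semialgebraic choice function defined over $\mathbb Q$. Each chosen seed starts a separate run, in which its lines are declared *known*.
2. **Extension.** Repeat the following six times. Add the column line of every $11\times1$ grid whose wedges are known, and add the wedge of every $1\times M$ grid whose column lines are known.
3. **Output.** Pair known lines with opposite normals into strips. Return the run with the most strips, breaking ties lexicographically by the array. If there is no seed, return the empty set.

This procedure uses neither $n$ nor the law of $W$. It never produces a false strip.

**Proposition 2 (Correctness).** *Almost surely, for every seed there is an isometry that carries all the lines of its run to true lines. If a true seed has the same array of radii, this isometry carries the given seed onto it.*

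Let $N_n=n-|\mathsf R(\mathsf D)|$ be the number of sticks that are missed. The following is our main result.

**Proposition 3 (Optimal Reconstruction).** *We have $N_n=O_P(1)$. Thus $\mathsf D$ determines the axis and thickness of all but $O_P(1)$ sticks, up to a single isometry.*

*Conversely, for every $k$ there is $c_k>0$ such that, for large $n$, any finite list of thicknesses computed measurably from $\bigcup_iS_i$ omits at least $k$ of the true thicknesses with probability at least $c_k$.*

The proof finds long, nearly parallel pairs of sticks, which serve as the wedges of a seed. These locate a positive fraction of the sides that cross them, and those sides locate almost all the others.

### 4.3 Finite Precision

Although seeds are defined by algebraic independence, exact arithmetic is unnecessary.

**Proposition 4 (Stability).** *Suppose that the density of $W$ is bounded. For every $c>0$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Given $n$ and any diagram within bottleneck distance $n^{-C}$ of $\mathsf D$, it returns the strips of $\mathsf R(\mathsf D)$ to within $n^{-c}$ in each line coordinate, with probability tending to one.*

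By bottleneck stability (Cohen-Steiner et al. 2007), the diagram may therefore be computed from a binary image with polynomially many pixels.

### 4.4 Confidence Bands and Two-Sample Test

Let $F$ be the distribution function of $W$, and let $F_n$ be the empirical distribution function of $W_1,\dots,W_n$. Let $\widehat F$ be that of the thicknesses in $\mathsf R(\mathsf D)$, multiplied by $n$.

**Corollary 1.** *We have $\sup|\widehat F-F_n|=O_P(1/n)$. Hence the Kolmogorov band around $\widehat F$ has asymptotically exact coverage for $F$. Given one diagram from each of two independent images with $n$ sticks, the Kolmogorov–Smirnov test has asymptotically exact level and is consistent whenever the two thickness laws differ.*

Indeed, deleting $N_n$ observations changes an empirical distribution function by at most $N_n/n$. The rest follows from Donsker's theorem.

## 5 Discussion

For pickup sticks, passing from the image to its diagram loses almost no information about thickness. The loss occurs when the diagram is averaged at the scale of its typical holes. A test can therefore be blind to a difference that every individual diagram records.

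These are identifiability results. The constant $L$ and the exponents in Proposition 4 are far too large for practical use, and we do not recover the endpoints of the sticks. Our filtration also differs from the gray-level filtration of a smoothed image that Berry et al. use, and we make no claim about that one. It would be useful to know whether the thickness distribution remains estimable when the pixel size is a fixed fraction of the typical thickness.

## A Proofs

### A.1 Generic Sticks

Almost surely the $5n$ coordinates of the $(A_i,B_i,w_i)$ are algebraically independent over $\mathbb Q$. We assume this throughout. In particular, no two axes are parallel. For the standard facts about semialgebraic sets used below, see Bochnak et al. (1998). Quantifier elimination gives the following principle.

**(G)** A semialgebraic condition over $\mathbb Q$ that holds for our sticks holds for all sufficiently small perturbations of them.

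**Lemma 1.** *The death times of $\mathsf D$ are the radii of the empty pockets, counted with multiplicity.*

*Proof.* By (1), the center of an empty pocket is a strict local maximum of $f$. Conversely, let $x$ be a local maximum with $f(x)>0$. The normals of the nearest sticks have $0$ in their convex hull, since otherwise some direction increases all their distances.

Suppose that two of these normals, $\nu_i$ and $\nu_j$, are opposite. Then $x$ minimizes $\max(\varphi_i,\varphi_j)$, and it is the only minimizer because the axes are not parallel. By (G), no third stick is equally near. So $f$ increases as we leave $x$ along the curve $\varphi_i=\varphi_j$, a contradiction. Hence three of the normals satisfy (1), and $x$ is the center of an empty pocket.

By Alexander duality, the dimension of the kernel of $H_1(\{f\le s\})\to H_1(\{f\le r\})$ is the number of components of $\{f>s\}$ that miss $\{f>r\}$. For $s$ just below $r$, this is the number of local maxima with value $r$. ∎

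Let $\Omega$ be the real vector space of Kähler differentials of $\mathbb R$ over $\mathbb Q$, with derivation $\mathrm d:\mathbb R\to\Omega$. Real numbers are algebraically independent exactly when their differentials are linearly independent (Eisenbud 1995, Theorem 16.14).

Let $\Omega_i$ be the span of the differentials of the five coordinates of stick $i$. The sum of the $\Omega_i$ is direct. The *support* of an element of this sum is the set of sticks where its component is nonzero.

**Lemma 2.** *(a) Suppose that a pocket has center $x$ and radius $r$. For each of its three sticks, let $(1-t_i)A_i+t_iB_i$ be the point of the segment nearest to $x$. Then*
$$
\mathrm dr=-\sum_i\beta_i\Big[\mathrm dw_i+\nu_i\cdot\big((1-t_i)\,\mathrm dA_i+t_i\,\mathrm dB_i\big)\Big]. \tag{3}
$$
*Thus $\mathrm dr$ is supported on exactly these three sticks, and different pockets have different radii.*

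*(b) For any triangle,*
$$
\mathrm dr=\sum_i\beta_i(x\cdot\mathrm d\nu_i-\mathrm dp_i). \tag{4}
$$
*Suppose that $r$ is a death time, that one of the lines is a true line of stick $i$, and that its term in (4) is the whole $\Omega_i$-component of $\mathrm dr$. Then the pocket of radius $r$ has center $x$, and it touches stick $i$ with the normal and weight of that line.*

*Proof.* At a cap around $A_i$ we have $|x-A_i|^2=(r+w_i)^2$, and similarly for $B_i$. At a side we have $\nu_i\cdot(x-A_i)=\nu_i\cdot(x-B_i)=r+w_i$ and $\nu_i\cdot\mathrm d\nu_i=0$. In both cases, differentiation shows that $\nu_i\cdot\mathrm dx-\mathrm dr$ equals the bracket in (3). Summing with the weights eliminates $\mathrm dx$ and gives (3). The same computation for $\nu_i\cdot x-p_i=r$ gives (4).

The term of a true line in (4) thus has the form shown in (3), with $t_i\in\mathbb R$. Its coefficients determine $\beta_i$, $\nu_i$ and $t_i$, and hence the center $(1-t_i)A_i+t_iB_i+(w_i+r)\nu_i$. ∎

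For a wedge $(u,v)$ and a third line $(\nu,p)$, differentiating (2) puts (4) in the form
$$
\mathrm dr=\beta\,\nu\cdot(\mathrm dv+r\,\mathrm du)+\beta\,(x\cdot\mathrm d\nu-\mathrm dp). \tag{5}
$$
The first summand is the sum of the two wedge terms in (4).

**Lemma 3.** *(a) No pocket touches a stick at a junction of a side and a cap.*

*(b) Suppose that five different pockets touch the same piece of stick $i$ and the same piece of stick $j$, and that one of these pieces is a cap. Then the components of their $\mathrm dr$ in $\Omega_i\oplus\Omega_j$ are linearly independent.*

*(c) Take true wedges and true lines, all on different sticks. Suppose that the sides of each wedge form an empty pocket with the side of each line. Then they form a grid, and the radii in any four columns are algebraically independent.*

*Proof.* By moving the third stick of a pocket, we can slide its center along the curve $\varphi_i=\varphi_j$ and, independently, turn its third normal. The tangent of the curve is parallel to $\nu_i+\nu_j$. Sliding therefore changes the radius and moves the contact points on both $i$ and $j$. Turning changes $\beta_i/\beta_j$. Now (G) gives (a).

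For (b), let $\gamma_i=(1,(1-t_i)\nu_i,t_i\nu_i)\in\mathbb R^5$. As the contact point moves, $\gamma_i$ spans two dimensions on a side and three on a cap. The two motions thus make $(\beta_i\gamma_i,\beta_j\gamma_j)$ span at least five dimensions. The five third sticks are different, so small successive moves make the five vectors independent. By (G), they were independent already.

For (c), condition 1 follows from Lemmas 1 and 2. Condition 2 follows from (G), since one wedge can be translated along the line. For a fixed wedge, the two motions vary $(r,\nu)$ over an open subset of $\mathbb R\times S^1$. The six coordinates of $(\nu,r\nu,r^2\nu)$ are linearly independent functions there, so (G) gives condition 3.

Finally, moving the two sticks of a wedge varies $(u_a,v_a)$ freely. By (5) and condition 3, this varies any four radii of row $a$ freely, without changing the other rows. By (G), the radii in four columns satisfy no polynomial relation. ∎

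**Lemma 4.** *(a) If the wedges of an $11\times1$ grid are true, so is its line. (b) If the lines of a $1\times M$ grid are true, so is its wedge.*

*Proof.* (a) Let $y_a$ be the contact points on the line $(\nu,p)$, and put $\eta_a=y_a\cdot\mathrm d\nu-\mathrm dp$. By (4), $\mathrm dr_a$ is the sum of two wedge terms and a positive multiple of $\eta_a$. The $y_a$ are distinct and collinear, so every $\eta_a$ lies in the span of $\eta_1$ and $\eta_2$.

The supports of $\eta_1$ and $\eta_2$ contain at most six sticks outside wedges 1 and 2. At least three of the other nine wedges avoid these sticks. For each of the three, Lemma 2(b) applies to both lines of the wedge, and $\eta_a$ is supported on exactly one stick. The pocket of radius $r_a$ has the same center as the triangle and shares two normals and weights with it. By (1), its third normal is $\nu$.

The three $\eta_a$ satisfy a linear relation with nonzero coefficients, so they are supported on the same stick. The line is tangent to that stick at three distinct points, with outward normal $\nu$. Hence it is true.

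(b) Put $\xi_k=\nu_k\cdot(\mathrm dv+r_k\,\mathrm du)$. By condition 3, any four of the $\xi_k$ span all of them. Let $\Sigma$ be the union of their supports. By (5), $|\Sigma|\le16$. Each stick of $\Sigma$ is absent from at most three of the supports.

For at least 74 columns, the stick of line $k$ is outside $\Sigma$. For these columns, $\xi_k$ is supported on exactly two sticks, and the pocket has center $v+r_ku$ by Lemma 2(b). Three sticks of $\Sigma$ would occur together in all but nine supports. Hence $\Sigma=\{i,j\}$, and $\varphi_i(v+ru)=r$ for 74 values of $r$.

Each cap accounts for at most two of these values, because $|v+ru-A_i|^2=(r+w_i)^2$ is a quadratic equation with leading coefficient $|u|^2-1\ne0$. So some side of stick $i$ accounts for at least two. Its line satisfies $\nu\cdot u=1$ and $p=\nu\cdot v$, and is therefore a line of the wedge. Stick $j$ supplies the other line in the same way. ∎

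### A.2 Proof of Proposition 2

Take any seed. The pockets with the radii of row $a$ involve a set of at most $3M$ sticks. Put $P=19M+11(12M^2)^6$. The sunflower lemma (Erdős and Rado 1960) lets us fix $L$ so that, among any $L$ sets of size at most $3M$, some $P$ have all their pairwise intersections equal.

Keep $P$ such rows. Call the common intersection the *core*. The remaining sticks of a row form its *petal*, and they occur in no other retained row.

**Part 1: comparing two row spaces.** With $\beta_{ak}$ as in (2), define
$$
E_a=\{(\beta_{ak}\,\nu_k\cdot y)_k:y\in\mathbb R^2\},\qquad R_a=E_a+r_aE_a\subset\mathbb R^M,
$$
where $r_a$ acts by coordinatewise multiplication. By condition 3, $\dim R_a=4$, and a nonzero vector of $R_a$ has at most three zero entries.

Let $\mathcal T$ be the space of $P\times M$ matrices obtained by applying linear functionals on $\Omega$ to $(\mathrm dr_{ak})$. The definition of a seed gives $\dim\mathcal T\ge4P$. By (5) and $\nu_k\cdot\mathrm d\nu_k=0$, we have $\mathcal T\subset\bigoplus_aR_a+\mathcal C$ for some space $\mathcal C$ of dimension at most $2M$.

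Functionals that vanish on $\Omega_i$ for all $i$ outside petal $a$ give matrices supported on row $a$. Let $R'_a$ be the space of these rows. Then $\bigoplus_aR'_a\subset\mathcal T$. The core has at most $15M$ coordinates, so $\dim\mathcal T\le\sum_a\dim R'_a+15M$. Therefore
$$
\sum_a\dim(R_a+R'_a)\le4P+2M,\qquad\sum_a\dim R'_a\ge4P-15M.
$$
It follows that $R_a+R'_a\ne R_a$ in at most $2M$ rows, and $R_a+R'_a\ne R'_a$ in at most $17M$ rows. Discard these rows. In the others, $R_a=R'_a$.

**Part 2: each remaining petal contains a true wedge.** Fix a remaining row. For a petal stick $i$, the coefficients of $\mathrm dw_i$ form a nonzero vector of $R'_a=R_a$. By (3), stick $i$ therefore touches at least $M-3$ pockets of the row. Three petal sticks would share at least $M-9$ pockets, which is impossible.

Suppose that the petal has only one stick. Then four pockets touch the same piece of it. By (3), the restriction of $R'_a$ to these columns has dimension at most three, while that of $R_a$ has dimension four. The petal is also not empty, since $R'_a\ne0$. So it consists of two sticks.

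These two sticks share at least 84 pockets, and they have 16 pairs of pieces. Hence six pockets touch the same pair. Their third sticks are distinct and belong to the core. By Lemma 3(b) and $\dim R'_a=4$, both pieces are sides. They form a true wedge $(u'_a,v'_a)$.

**Part 3: the shape of the row.** Restrict to these six columns and drop the index $a$. Let $\nu'_k$ and $\beta'_k$ be the third normals and weights of the pockets, and define $E'$ from them as above. Apply (5) to the three tangent lines of each pocket. This gives $R'\subset E'+rE'$, and comparing dimensions yields
$$
E+rE=E'+rE',\qquad\dim E'=2.
$$
By condition 3, the sum $E+rE+r^2E$ is direct. Thus $E$ consists exactly of the $y\in R$ with $ry\in R$. Every element of $E'$ has this property, so $E'=E$.

There is therefore a $2\times2$ matrix $O$ with $\beta'_k\nu'_k=\beta_kO\nu_k$. Since $\beta'_k=1+\beta'_k\nu'_k\cdot u'$, taking lengths gives
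$$
|O\nu_k|=1+b\cdot\nu_k,\qquad b=O^{\mathsf T}u'-u.
$$
The function $|O\nu|^2-(1+b\cdot\nu)^2$ is a trigonometric polynomial of degree at most two with six zeros, so it vanishes identically. Its odd part gives $b=0$. Hence $O$ is orthogonal, $u'=Ou$, and $\nu'_k=O\nu_k$.

**Part 4: one isometry.** For each remaining row, record its six columns and the piece of the core touched in each. There are at most $(12M^2)^6$ records, so eleven rows have the same one. By Part 3, for two recorded columns $k,l$, the number $\nu'_{ak}\cdot\nu'_{al}=\nu_k\cdot\nu_l$ is the same in all eleven rows.

Suppose that the core piece in column $k$ is a cap. In one row, move the center of pocket $k$ around that cap. Keep both radii and the center of pocket $l$ fixed. Since $r_{ak}\ne r_{al}$, this can be achieved by perturbing only the wedge $(u'_a,v'_a)$. The move changes $\nu'_{ak}\cdot\nu'_{al}$ in that row alone, contradicting (G).

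So all six core pieces are sides, with lines $(\nu'_k,p'_k)$ that do not depend on the row. The matrix $O$ is then common to the eleven rows. By (2),
$$
p'_k-p_k=\nu'_k\cdot(v'_a-Ov_a),
$$
so $z=v'_a-Ov_a$ is common to them as well. The isometry $x\mapsto Ox+z$ carries these eleven wedges to true wedges.

Apply this isometry to the whole seed. Lemma 4(a) shows that every column line is true, and Lemma 4(b) then shows that every wedge is true. The same lemma covers every extension step. Finally, Lemma 2(b) shows that the lines of a true seed are the sides touched by the pockets with the given radii. The wedge of a row consists of the two sides common to its pockets, and the remaining sides give the columns. A true seed is thus determined by its array. ∎

### A.3 Proof of Proposition 3

Let $\mu$ be the law of one stick. Describe its axis by an angle $\theta\in[0,\pi)$ and an offset $p$, and its endpoints by their positions $s,t$ along the axis. In these coordinates,
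$$
\text{the pair of endpoints has density }|s-t|\text{ wherever both lie in }Q. \tag{6}
$$
Hence $(\theta,p)$ has a bounded density, and a stick meets a given disc of radius $\rho$ with probability $O(\rho+1/n)$.

The next lemma supplies empty pockets. Let $q\in\{1,2\}$, and let $\Pi$ be a probability law on $q$-tuples of sticks, called *candidates*. Each candidate carries a list of at most $C_0$ open discs. A stick *blocks* the candidate if it meets one of them.

**Lemma 5.** *Let $\rho\ge1/n$ and $\lambda>0$. Assume that:*

1. *Any $j$ coordinates of a candidate have joint density at most $g_j$ with respect to $\mu^j$.*
2. *Each candidate is blocked by a $\mu$-stick with probability at most $C_0/n$.*
3. *For each $k$, the $k$th disc lies within $C_0\rho$ of a point whose law under $\Pi$ has density at most $C_0/\lambda$ on a fixed line.*

*Take at most $n$ independent $\mu$-sticks and a prescribed subset of at least $n/C_0$ of them. The subset contains a candidate blocked by none of the other sticks, except with probability at most*
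$$
C\Big(\sum_{j\le q}\frac{g_j}{n^j}+\frac{n\rho^2}\lambda\Big),
$$
*for large $n$, where $C$ depends only on $C_0$ and the law of $W$.*

*Proof.* Let $\psi(S)$ be the $\Pi$-probability of being blocked by $S$. Suppose that $S$ has half-width $w$, and put $a=w+C_0\rho$. It meets the $k$th disc only if the point in assumption 3 is within $a$ of its axis. The probability of this has integral $2a$ over the offset $p$. It is also at most $\min\{1,Ca/(\lambda|\sin\theta|)\}$, where $\theta$ is measured from the fixed line. Its cube therefore integrates to at most $Ca^2/\lambda$. Hence
$$
n\,\mathbb E\psi^3\le C\gamma,\qquad\gamma=n\rho^2/\lambda .
$$

Split the sticks into boundedly many batches of size at most $m=\lfloor n/(8C_0)\rfloor$. Let the last batch have size $m$ and lie in the prescribed subset. Reveal the batches in order.

Before each batch, let $\Pi'$ be $\Pi$ conditioned on not yet being blocked, and define $\psi'$ from $\Pi'$. As long as each earlier batch has blocked at most a quarter of the remaining mass, $\Pi'\le C\Pi$ and $\psi'\le C\psi$.

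Let $Y$ be the sum of $\psi'$ over the current batch. Then $\mathbb EY\le1/8$. Since $\psi'\le1$ and $(\mathbb E\psi'^2)^2\le\mathbb E\psi'\,\mathbb E\psi'^3$,
$$
\mathbb E(Y-\mathbb EY)^4\le C\big(n\mathbb E\psi'^4+(n\mathbb E\psi'^2)^2\big)\le C\gamma .
$$
So $Y\le1/4$ in every batch, except with probability $C\gamma$. A batch with $Y\le1/4$ blocks at most a quarter of the remaining mass, as required.

For the last batch, let $g$ be the density of $\Pi'$. Average over the ordered $q$-tuples $c$ of distinct sticks in this batch to define
$$
Z_1=\operatorname{avg}_c\,g(c),\qquad
Z_2=\operatorname{avg}_c\,g(c)\sum_{S\notin c}\big(\mathbf 1\{S\text{ blocks }c\}-\psi'(S)\big),
$$
where $S$ also ranges over the batch. Then $\mathbb EZ_1=1$ and $\mathbb EZ_2=0$. If every tuple with $g(c)>0$ is blocked, then $Z_2\ge(1-Y)Z_1$.

By the decomposition of Hoeffding (1948), the average of a kernel over tuples of distinct indices has variance at most $C\sum_{T\ne\emptyset}m^{-|T|}e_T$. Here $e_T$ is the second moment of the conditional expectation of the kernel given the arguments in $T$. For $Z_1$, we have $e_T\le Cg_{|T|}$.

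The variable $Z_2$ is $m-q$ times such an average. For its kernel, assumptions 1 and 2 give:

- $e_T=0$ if $T$ consists of $S$ alone;
- $e_T\le Cg_j/n^2$ if $T$ consists of $j$ coordinates of $c$;
- $e_T\le Cg_j/n$ if $T$ consists of $S$ and $j\ge1$ coordinates of $c$.

Both variances are therefore at most $C\sum_jg_j/n^j$. Chebyshev's inequality, applied to $\{Z_1<1/2\}$ and $\{Z_2\ge3/8\}$, completes the proof. ∎

**Part 1: corridors.** Fix $W_0$ with $\mathbb P(W\le W_0)\ge1/2$, and call stick $i$ *thin* if $W_i\le W_0$. Let $H=(0.2,0.2)$ and $H'=(0.8,0.2)$. Choose $G_1,\dots,G_4\in[0.4,0.6]^2$ with distinct heights and no three collinear. By compactness, there is $c_0\in(0,0.1)$ such that, given any line and any horizontal line, some $G_h$ is farther than $c_0$ from both.

With $e_1,e_2$ the coordinate vectors, a *gate* is one of the ten pairs
$$
(H,e_2),\qquad(H',e_2),\qquad(G_h,\pm e_1).
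$$
Fix $\kappa>0$ sufficiently small in terms of $c_0$. For each gate $(G,e)$, fix $L$ segments of length $2\kappa$, directed along $e$, with midpoints within $\kappa^2$ of $G$. Choose all $10L$ segments to be disjoint, and let $\kappa'$ be a tenth of the least distance between two of them.

Fix $K>4W_0$. A *corridor* on one of these segments is a pair of thin sticks $(i,j)$ such that:

- $A_i,A_j$ are within $\kappa'$ of the start of the segment, and $B_i,B_j$ are within $\kappa'$ of its end;
- $A_j$ and $B_j$ lie to the left of the axis of $i$, at distances in $[3K/n,4K/n]$ and $[K/n,2K/n]$ respectively.

The facing sides of a corridor form a true wedge that narrows in direction $e$.

A given pair is a corridor with probability of order $K^2/n^2$. Given either stick, the probability is $O(K^2/n^2)$. The number of corridors on a segment thus has mean of order $K^2$ and variance $O(K^2+K^4/n)$.

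Call a choice of one corridor on every segment a *system*. A system exists with probability at least $1-C/K^2-o(1)$, where $C$ does not depend on $K$. The expected number of systems is bounded in terms of $K$. In Parts 2–4 we fix $20L$ indices and condition on their sticks, assuming that they form a system. The other sticks remain independent with law $\mu$. Constants may now depend on $K$, and $n$ is large.

Say that a side of a thin stick *passes* the gate $(G,e)$ if its normal satisfies $\nu\cdot e\ge c_0/2$, it comes within $\kappa^2$ of $G$, and it extends at least $\kappa$ both ways from its point nearest to $G$. Such a side crosses the middle part of each corridor of the gate and faces its narrow end. It therefore forms a pocket with each of them. The pocket lies within $O(1/n)$ of the crossing and misses all other corridors.

**Part 2: finding all corridors.** The following nine pairs of gates can be passed by a common side along the line joining them:
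$$
(H,e_2)\text{ and }(H',e_2);\qquad(H,e_2)\text{ and }(G_h,-e_1);\qquad(H',e_2)\text{ and }(G_h,e_1).
$$
In each case the upward normal of that line has inner product at least $1/\sqrt5$ with both gate directions.

For each pair, let $\Pi$ be $\mu$ conditioned on being thin and having its endpoints in two small fixed discs beyond the two gates. Attach the $2L$ pockets to each candidate. Lemma 5 applies with $q=1$, $g_1=O(1)$, $\rho=1/n$ and $\lambda=1$. Apply it to $M$ disjoint subsets of the indices. With probability $1-O(1/n)$, each pair of gates has $M$ sides, on different sticks, that form empty pockets with all its corridors.

By Lemma 3(c), the corridors at $(H,e_2)$ are then the wedges of a true seed. Two rounds of extension lead from the corridors of a gate to these $M$ sides, and then to the corridors of the paired gate. After four rounds, the run from this seed knows all the corridor wedges.

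**Part 3: candidates for one side.** Condition on one more stick, the *target*. Let $\lambda$ be the length of its segment, let $\varepsilon$ be the distance from its midpoint to $\partial Q$, and put
$$
\rho=\frac1{n\sqrt\varepsilon}.
$$
We exclude the target if $\varepsilon<n^{-1/2}$ or if its value of $W$ exceeds $\sqrt n/10$. We also exclude it if the projection of its segment onto the normal of some corridor stick is shorter than $C_1\rho$, for a large constant $C_1$.

Each exclusion has probability $O(1/n)$. For the first, both endpoints lie within $2\varepsilon$ of one edge of $Q$. The second follows from Markov's inequality for $W^2$. For the third, the range $\varepsilon\in[y,2y]$ contributes $O\big(y/(n\sqrt y)\big)$, which we sum over dyadic $y$.

Fix a side of a remaining target, with normal $\nu_0$ and midpoint $z_0$. Put $\delta=\kappa^2/10$. From the central part of the side, of length $\delta^2\lambda$, remove the points within $4\rho$ of a corridor stick. If $C_1$ is large, the remaining set $I$ has length at least $\delta^2\lambda/2$. It is at distance at least $\varepsilon/2$ from $\partial Q$. Also $\rho\le n^{-1/4}\varepsilon$.

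Choose $G=G_h$ farther than $c_0$ from the line of this side and from the horizontal line through $z_0$. Let $\omega$ be the unit vector from $z_0$ toward $G$, and let $\sigma$ be the sign of $\omega\cdot\nu_0$. Since $|G-z_0|\le1$, both $|\omega\cdot\nu_0|$ and $|\omega\cdot e_2|$ are at least $c_0$. Draw a candidate pair as follows.

1. Draw $z\in I$, $r\in[\rho,2\rho]$ and $\alpha_+,\alpha_-\in[\delta,2\delta]$, uniformly and independently.
2. Take the two lines at signed distance $r$ from $z+r\nu_0$ with normals
$$
\nu_\pm=\pm\cos\alpha_\pm\;\omega^\perp-\sigma\sin\alpha_\pm\;\omega .
$$
3. Make each line a true line of a stick whose thickness is drawn conditionally on being thin. Along its axis, place one endpoint uniformly between $\kappa$ and $2\kappa$ beyond $G$. Place the other uniformly between $\varepsilon/8$ and $\varepsilon/4$ behind $z$.

All the endpoints lie in $Q$. Because $\delta$ is much smaller than $c_0$, the normals $\nu_0,\nu_+,\nu_-$ satisfy (1). So the disc of radius $r$ about $z+r\nu_0$ is a pocket of the target and the two new sticks. One new side passes $(G,e_1)$ and the other passes $(G,-e_1)$. Attach to the candidate this target pocket and the $2L$ corridor pockets.

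The target pocket misses the corridor sticks by the definition of $I$. The corridor pockets miss the target by the choice of $G$. Neither new stick meets a corridor pocket of the other, since their axes diverge from near $z$ at an angle of at least $2\delta$. Thus a candidate that no further stick blocks has all its pockets empty.

**Part 4: the probability of success.** We check the three assumptions of Lemma 5.

For fixed normals, the map from $(z,r)$ to the two offsets is affine. Its Jacobian is twice the area of the triangle with vertices $\nu_0,\nu_+,\nu_-$, which is bounded below. The derivative of each offset with respect to $z$ is also bounded away from zero. The new sticks have length at least $c_0/2$. By (6), assumption 1 therefore holds with
$$
g_1=\frac C{\lambda\varepsilon},\qquad g_2=\frac C{\lambda\rho\varepsilon^2}.
$$

Each corridor pocket is met with probability $O(1/n)$. Sticks with half-width $w\ge\rho$ meet the target pocket with total probability $O(\mathbb Ew)=O(1/n)$. If a stick with $w<\rho$ meets it, then its offset lies in an interval of length $O(\rho)$, and it has an endpoint within $O(\varepsilon)$ of the edge of $Q$ nearest to the target's midpoint. Measuring $\theta$ from that edge, (6) bounds this probability by
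$$
C\rho\int_0^\pi\min\{1,\varepsilon/\sin\theta\}\,d\theta\le C\rho\sqrt\varepsilon=C/n .
$$
This proves assumption 2.

For assumption 3, use the point $z$ for the target pocket. For a corridor pocket, use the point where the new side crosses the axis of a corridor stick. That point has bounded density, because $\alpha_\pm$ is uniform and the corridor is at distance at least $c_0/2$ from $z$.

Apply Lemma 5 to eleven disjoint subsets of the indices. Except with probability
$$
C\Big(\frac{g_1}n+\frac{g_2}{n^2}+\frac{n\rho^2}\lambda\Big)\le\frac C{n\lambda\varepsilon^{3/2}},
$$
we obtain eleven disjoint pairs with all their pockets empty. On the event of Part 2, Lemma 3(c) shows that their 22 sides are known after round five, and the target side after round six.

When $\varepsilon\in[y,2y]$, both endpoints of the target lie in a band of width $4y$ along an edge of $Q$. Hence $\mathbb E[\lambda^{-1};\,y\le\varepsilon\le2y]\le Cy^2\log(2/y)$. Summing over dyadic $y$ gives $\mathbb E[\lambda^{-1}\varepsilon^{-3/2}]<\infty$. So the expected number of targets that are excluded, or for which either side fails, is bounded.

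**Part 5: conclusion.** By Proposition 2, the procedure contains an isometric copy of the run from every true seed, and its output has at least as many strips as that run. Apply Markov's inequality conditionally on each system, and take a union bound over systems. This gives
$$
\limsup_{n\to\infty}\mathbb P(N_n>20L+t)\le\frac C{K^2}+\frac{C_K}t .
$$
Choosing first $K$ and then $t$ large proves $N_n=O_P(1)$.

**Part 6: optimality.** Choose $a<b<b'$ such that both $\{W<a\}$ and $\{b<W<b'\}$ have positive probability. Consider pairs $(i,j)$ with the following properties:

- $W_i<a$ and $b<W_j<b'$;
- the endpoints of $j$ lie in two fixed, separated discs inside $Q$;
- the endpoints of $i$ lie within $(b-a)/(2n)$ of the first and last thirds, respectively, of the segment of $j$.

Then $S_i\subset S_j$. A pair has these properties with probability of order $n^{-2}$, and with probability $O(n^{-2})$ given either stick. By the second moment method, a block of $\lfloor n/k\rfloor$ indices contains such a pair with probability bounded below. Using $k$ disjoint blocks, $k$ sticks are hidden with probability at least $c_k$.

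If stick $i$ is hidden, the reported list equals the list computed from the union of the other sticks. That list is independent of $W_i$, so it almost surely omits $W_i/n$. ∎

### A.4 Proof of Proposition 4

We may assume that $c\ge3$. Draw $\lceil n^{c+1}\rceil$ independent uniform thresholds in $[-4,4]$. With probability tending to one, the gaps between them are below $n^{-c}$, all $w_i\le1$, and the directions of different sticks differ by more than $10n^{-c}$. All coordinates of reconstructed lines then lie in $[-3,3]$.

**Part 1: finitely many polynomial tests suffice.** The radii of any $4L$ pockets are given by one of finitely many semialgebraic maps of boundedly many stick coordinates. By the semialgebraic Sard theorem, the critical values of these maps lie in the zero set of one nonzero rational polynomial. Outside this set the map is a submersion at our sticks, so the radii are algebraically independent by (G). This one polynomial therefore decides algebraic independence.

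Each strip of a run is derived from the seed array and boundedly many further death times. Consider the statement that these numbers produce a strip whose line coordinates lie in a given box. It is semialgebraic over $\mathbb Q$ in the death times and the endpoints of the box.

Enumerate all such tuples of death times and all boxes bounded by consecutive thresholds. There are polynomially many. Different strips of a run occupy different boxes, so we can count the strips in each run, select the run defining $\mathsf R(\mathsf D)$, and locate its strips. All decisions, including ties, depend only on the signs of a fixed finite list of rational polynomials in boundedly many death times and thresholds.

**Part 2: nonzero values are not too small.** By the nerve theorem, each positive birth or death time equals $\min_x\max_{i\in T}\varphi_i(x)$ for some $T$ with $|T|\le3$. Let $y$ be a tested value or the lifetime of a point of $\mathsf D$. Then $y$ is one of finitely many semialgebraic functions of a bounded list $z$ of stick coordinates and thresholds.

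Each such function satisfies a nonzero polynomial equation $U(z,y)=0$. When $y\ne0$ we may divide out powers of $y$, and so assume that $U(z,0)$ is not the zero polynomial. Since $y$ and $z$ are bounded, $|y|\ge c'|U(z,0)|$.

The density of $z$ is at most $n^{O(1)}$. On a bounded cube, the set $\{|U(z,0)|<s\}$ has volume $O(s^{c''})$ for some $c''>0$. A union bound over the $n^{O(1)}$ lists gives a constant $C_2$ such that, with probability tending to one, every nonzero $y$ has $|y|\ge n^{-C_2}$.

Take $C=C_2+1$, and round the input and the thresholds to precision $n^{-C}$. Deleting input points of lifetime below $n^{-C_2}/2$ leaves exactly one approximation to each point of $\mathsf D$. Every polynomial is then evaluated with error $O(n^{-C})$. This determines its sign, including whether it is zero. ∎

### A.5 Proof of Proposition 1

Suppose that $h$ vanishes when either argument exceeds $K$. By the nerve theorem, each birth in $(0,K/n]$ requires a new edge, that is, two disjoint sticks within distance $2K/n$. One of them then has an endpoint within $w_i+w_j+2K/n$ of the other's axis. The expected number of such pairs is $O(n)$.

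Similarly, a pocket of radius at most $K/n$ at a cap of stick $i$ requires two other sticks to pass within $w_i+2K/n$ of an endpoint of $i$. The expected number of these pockets is also $O(n)$. By Lemma 1, it suffices to sum $h(0,nr)$ over the empty pockets that touch three sides.

Let $a$ and $b$ be the distances from $x\in Q$ to $\partial Q$ in the two directions perpendicular to $\nu$. Put $\chi(x,\nu)=ab(a+b)$, and put $\chi=0$ outside $Q$. By (6), $\chi(x,\nu)$ is the density in $(\theta,p)$ of segments on this line that contain $x$. Let $\tau(x)$ be its integral over $\theta\in[0,\pi)$.

For interior $x$, a stick meets the disc of radius $s/n$ about $x$ with probability $\tau(x)(2s+\mathbb EW)/n+o(1/n)$. The probability that $n-3$ sticks all miss it therefore tends to $e^{-\tau(x)(2s+\mathbb EW)}$.

For three sticks with contact normals $\nu_1,\nu_2,\nu_3$, change variables from their offsets to the center $x$ and radius $r=s/n$ of the pocket. The Jacobian in $(x,r)$ is $J$, twice the area of the triangle with vertices $\nu_1,\nu_2,\nu_3$. Integrating over the endpoints contributes $\prod_i\chi(x-(r+w_i)\nu_i,\nu_i)$. By (1), the center lies in the convex hull of points of the three segments, and hence in $Q$.

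There are $\binom n3$ triples, and $dr=ds/n$. Dominated convergence gives the stated limit with
$$
\zeta(x)=\frac16\int J\,\prod_{i=1}^3\chi(x,\nu_i)\;d\nu_1\,d\nu_2\,d\nu_3,
$$
where the integral is over the triples of unit vectors that satisfy (1). ∎
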